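# Office Hours for Black-Box Markov Learners: How Many Quizzes Does a Teacher Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for teaching a Markov learner with unknown dynamics inspect its state after every instruction. We ask how many inspections, or quizzes, are needed if the learner can follow a study plan between them. Suppose the dynamics are linear in $d$ unknown parameters, $T$ instructions suffice when the parameters are known, and a quiz costs as much as $T$ instructions. If quizzes are scheduled in advance, not knowing the parameters can raise the cost by a factor $\Omega(T)$, even with three states. If a plan may instead tell the learner to report back from specified states, the optimal factor is $\exp(\Theta(\sqrt{d\log T}))$ for each fixed $d\ge2$. This grows faster than every power of $\log T$ and slower than every power of $T$. We determine the exponent up to absolute constants for all $2\le d\le T$, by proving upper and lower bounds on the tradeoff between quizzes and instructions.

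## 1 Introduction

Machine teaching studies how to bring a learner to a target state at low cost. The paper *Iterative Machine Teaching for Black-Box Markov Learners*, cited below as [IMT], models the learner as a Markov decision process (MDP) whose transition probabilities are linear in an unknown vector. Its teacher estimates that vector while teaching, and to do so observes every transition. In practice each observation is a quiz. [IMT] notes this expense and suggests studying costly observations.

Teachers usually save on quizzes by assigning homework. Homework can be adaptive: "if you are in this state, do that exercise; if you reach that state, come and see me." A teacher who knows the dynamics can assign the optimal policy and see the learner about twice. This leads to our question:

*How often must a teacher who does not know the dynamics see the learner?*

The difficulty is that linearity is lost between quizzes. After $T$ unobserved steps, the distribution of the state is a polynomial of degree up to $T$ in the unknown vector. The answer depends on whether the learner's state can trigger a quiz (table 1).

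| Dynamics | Quizzes | Teaching cost divided by $T$ |
|---|---|---|
| known | fee $T$ | $\Theta(1)$ |
| unknown | free | $\tilde O(d^2)$ (Di et al., 2023) |
| unknown | fee $T$, scheduled | $\tilde\Theta(T)$ for $d=5$ **(this work)** |
| unknown | fee $T$, on demand | $\exp(\Theta(\sqrt{d\log T}))$ for fixed $d\ge2$ **(this work)** |

Table 1: Teaching cost under different forms of access to the learner.

**Our contributions.**

- We give a teacher that asks the learner to report back wherever the remaining hypotheses disagree about what happens next, on any of $J$ time scales. This reduces the effective degree from $T$ to $4^{J+1}$ (Lemma 1 and Theorem 1).
- We show that a degree exponential in the number of scales is unavoidable. A learner can repeatedly square a hidden quantity while its state reveals almost nothing, whatever stopping rule is used (Theorem 2).
- Together these bounds determine the logarithm of the price of unknown dynamics up to absolute constants (Theorem 3).
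- With scheduled quizzes, we show that quizzing after every instruction can be optimal up to logarithmic factors (Theorem 4).

## 2 Related Work

**Markov learners and reinforcement learning.** The problem in [IMT] is one episode of a linear mixture stochastic shortest path problem (Min et al., 2022). The regret bound of Di et al. (2023) gives cost $\tilde O(d^2C_\star)$ for one episode, where $C_\star$ bounds the optimal cost. These methods observe every transition, so in our setting they take $\Omega(T)$ quizzes. Ours takes $T^{o(1)}$ whenever $d=T^{o(1)}$.

Our analysis borrows likelihood-based confidence sets with Hellinger control (Liu et al., 2022; Wang et al., 2024) and determinant doubling (Abbasi-Yadkori et al., 2011). Requesting data where hypotheses disagree goes back to Cohn et al. (1994) and Li et al. (2008). The new ingredient is the degree reduction in Lemma 1.

**Limited observations.** Earlier work treats observations that are costly (Nam et al., 2021), delayed or missing (Chen et al., 2023), timed by the agent (Treven et al., 2024), or triggered by actions (Ryabchenko and Mou, 2025). Our plans are time-dependent options in the sense of Sutton et al. (1999). Åström and Bernhardsson (2002) compare event-triggered and periodic sampling for known systems. We know of no earlier bounds on how many observations a linear mixture model requires when its policy can run unobserved.

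**Computing with unknown coins.** Our hard learner is a Bernoulli factory (Keane and O'Brien, 1994) that restores weak signals by majority votes (von Neumann, 1956). Keeping the entire memory uninformative is also the aim of pan-privacy (Dwork et al., 2010). Nearly orthogonal guesses appear in the lower bounds of Wang et al. (2021). The additional difficulty here is that a stopping rule can select rare states, which Lemma 5 addresses.

## 3 Problem Formulation

**Notations.** The sets $\mathcal H$ of states and $\mathcal X$ of instructions are finite. The initial state $h_0$ is known, and the target $h^\star\ne h_0$ is absorbing. Logarithms are natural, and implied constants are absolute unless indicated.

### 3.1 Plans and Quizzes

Teaching proceeds in *sessions*. In each, the teacher supplies a *plan*, which is a finite sequence of maps $\sigma_0,\sigma_1,\dots:\mathcal H\to\mathcal X\cup\{\mathsf{stop}\}$. A learner in state $h$ after $i$ steps of the session follows $\sigma_i(h)$. It has no memory other than its state and this clock.

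The session ends when the plan says $\mathsf{stop}$, the plan runs out, or the learner reaches $h^\star$. A *quiz* then reveals the current state and the elapsed time. The next session continues from that state. The teacher may randomize and may use all earlier quizzes.

We call this *on-demand* quizzing. A *scheduled* teacher is one whose plans never use $\mathsf{stop}$. It may still choose each plan and its length adaptively.

### 3.2 The Teacher's Objective

Let $I$ and $Q$ be the numbers of instructions and quizzes used until the learner reaches $h^\star$, including the final quiz. Given a fee $q$, the teacher minimizes $\mathbb E[I+qQ]$ in the worst case over the learner's parameter.

## 4 Preliminaries and Background

**Assumption 1 ($(d,T)$-family).** *The teacher knows a feature map $\phi$ and a set $\Theta\subset\mathbb R^d$ containing the true parameter $\theta^\star$. Every $\theta\in\Theta$ satisfies:*

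- ***Linearity:*** *$\mathbb P_\theta(h'|h,x)=\langle\phi(h'|h,x),\theta\rangle$ is a transition kernel.*
- ***Teachability:*** *from every state, some policy $(\pi_t)_{t<T}$, with $\pi_t:\mathcal H\to\mathcal X$, reaches $h^\star$ within $T$ steps with probability at least $1/2$.*

By Markov's inequality, this covers the linear learners of [IMT] with unit costs and $T=\lceil2C_\star\rceil$. When $q=T$, a teacher who knows $\theta^\star$ has optimal cost between $T$ and $4T$.

**Definition 1.** *The price $\Pi(d,T)$ is the supremum, over $(d,T)$-families, of $\frac1T\inf_{\text{teacher}}\sup_{\theta^\star\in\Theta}\mathbb E[I+TQ]$.*

We write $D(p,p')=1-\sum\sqrt{pp'}$ for squared Hellinger distance. Recall that $\sqrt D$ is a metric and that $\mathrm{TV}=\frac12\|p-p'\|_1\le\sqrt{2D}$. We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$.

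## 5 Teaching with Few Quizzes: Algorithm and Analysis

### 5.1 Teaching with On-Demand Quizzes: Algorithm

Fix an integer $J\ge1$. For suitable absolute constants $c_0$ and $B_0\ge3$, with $B_0$ an integer, put
$$k=4^{J+1},\quad N=\binom{d+k}{d},\quad B=\max\{B_0,N,\lceil T^{1/J}\rceil\},\quad n=\lceil c_0N^3\log^2(BT)\rceil .$$
Let $\Theta_0\subset\Theta$ be a maximal $1/(4B^4T)$-separated set for the seminorm $\max_{h,x}\|\langle\phi(\cdot|h,x),\theta\rangle\|_1$. Since $\Theta$ lies in its unit ball, a volume comparison gives $|\Theta_0|\le(12B^4T)^d$.

**Disputed positions.** Fix a policy $\pi$ and a nonempty set $\mathcal C\subset\Theta_0$ of hypotheses. A *position* is a pair $z=(t,h)$ with $0\le t\le T$. A *flag* is a pair $(l,z)$ with $0\le l\le J$. We define stochastic matrices $G_l(\theta)$ and $F_l(\theta)$ on positions and flags. Flags and positions with $t=T$ are absorbing.

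- $G_0(\theta)$ moves from $(t,h)$ to $(t+1,h')$ with probability $\mathbb P_\theta(h'|h,\pi_t(h))$.
- Let $\Delta_l(z)=\max_{\theta,\theta'\in\mathcal C}D\big(G_l(\theta)(z,\cdot),G_l(\theta')(z,\cdot)\big)$. Call $z$ *$l$-disputed* if $\Delta_l(z)>B^{-4}/32$.
- $F_l(\theta)$ is $G_l(\theta)$ with each $l$-disputed row $z$ replaced by the point mass at $(l,z)$.
- $G_{l+1}(\theta)=F_l(\theta)^B$.

**Sessions.** One session samples the row $G_l(\theta^\star)(z,\cdot)$. Its plan follows $\pi$ from time $t$ for $\min\{B^l,T-t\}$ steps. It stops after $i<B^l$ steps if the current position is $l'$-disputed for some $l'<l$ such that $B^{l'}$ divides $i$. In that case the outcome is the flag with the largest such $l'$. Otherwise it is the final position. Either way, the quiz determines the outcome.

---

**Algorithm 1** Teaching with on-demand quizzes.

Repeat the following *term* until the learner reaches $h^\star$. Set $\mathcal C=\Theta_0$ and $L(\theta)=1$ for all $\theta$. Then give $n$ *lessons*, each as follows.

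1. Pick any $\hat\theta\in\mathcal C$, and a policy $\pi$ that teaches $\hat\theta$ from the current state $h$ as in Assumption 1. Set $z=(0,h)$ and $b=0$.
2. While the time in $z$ is less than $T$ and $b\le1/32$:
   - Let $l\le J$ be the least level at which $z$ is disputed, or $l=J$ if there is none.
   - Run the session for $G_l(\cdot)(z,\cdot)$ and observe its outcome $o$.
   - Multiply each $L(\theta)$ by $G_l(\theta)(z,o)$ and add $\Delta_l(z)$ to $b$. Set $z$ to the position reached.
3. Remove from $\mathcal C$ every $\theta$ with $L(\theta)<\max_{\mathcal C}L/(16|\Theta_0|)$.

---

### 5.2 Theoretical Analysis: The Upper Bound

The entries of $G_J$ can have degree $T$. However, undisputed rows barely vary over $\mathcal C$, so only products of a few of their variations matter. Each level therefore multiplies the length by $B$ but the effective degree by only $4$.

**Lemma 1.** *For every $l\le J$ and position $z$, there is a vector-valued polynomial $f$ of degree at most $k$ such that*
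$$\|G_l(\theta)(z,\cdot)-f(\theta)\|_1\le B^{-16}\ \text{ on }\mathcal C,\qquad \|f(\theta)\|_1\le B^{3k}-1\ \text{ on }\Theta_0 .$$

Seen only at quizzes, the learner thus behaves like a linear model of dimension $N$.

**Theorem 1.** *For every $(d,T)$-family, every $\theta^\star\in\Theta$ and every $J\ge1$, Algorithm 1 satisfies*
$$\mathbb E[I]=O\big(TN^3\log^2(BT)\big),\qquad \mathbb E[Q]\le2B^9 .$$

For example, if $d\ge2$ and $q\le T^{1-\alpha}$ for a fixed $\alpha>0$, then $J=\lceil9/\alpha\rceil$ gives total cost $d^{O_\alpha(1)}\,T\log^2T$.

### 5.3 Theoretical Analysis: The Lower Bound and the Optimal Price

The number of monomials of degree $2^{\Theta(J)}$ also governs the lower bound.

**Theorem 2.** *Let $T$ exceed an absolute constant, let $d\ge2$, and let $1\le j\le\sqrt{(\log T)/8}$ be an integer. Put*
$$M=\Big\lfloor\min\Big\{T,\binom{d+2^j}{d}^{1/18}\Big\}\Big\rfloor .$$
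*There is a $(d,T)$-family in which every teacher has, for some learner,*
$$\mathbb E[I]\ge MT/200\qquad\text{or}\qquad\mathbb E[Q]\ge T^{1/(12j)} .$$

All parameters in this family lie within $T^{-\Omega(1/j)}$ of a known vector. The bound therefore also applies to a teacher with a good initial estimate, as assumed in [IMT]. Balancing instructions against quizzes gives our main result.

**Theorem 3.** *For $T$ exceeding an absolute constant and all $2\le d\le T$,*
$$\log\Pi(d,T)=\Theta(\Lambda),\qquad\Lambda=\min\left\{\sqrt{d\log T},\ \frac{\log T}{\log(2+\log T/\log d)}\right\}.$$

The price is $\exp(\Theta(\sqrt{\log T}))$ already for $d=2$. It is $T^{\Theta(1/\log\log T)}$ when $d$ is about $\log T$, and $T^{\Theta(1)}$ when $d$ is a power of $T$.

## 6 A Case Study: Scheduled Quizzes

A small learner shows why the stopping rules matter.

**Setup.** Let $T\ge4$, $g=\lceil T^{1/3}\rceil$ and $\mathcal X=\{1/g,2/g,\dots,1\}^3$. The learner has an unknown preferred instruction $u\in\mathcal X$ and three states: idle ($h_0$), engaged ($h_1$) and $h^\star$.

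- An idle learner becomes engaged with probability $4/T$ per step, and otherwise stays idle.
- An engaged learner given $x$ becomes idle with probability $\|u-x\|_2^2/3$. If it does not, it reaches $h^\star$ with probability $4/T$ and otherwise stays engaged.

The dynamics are linear in $(1,u,\|u\|_2^2)$. Always giving $u$ takes at most $T/2$ steps in expectation, so this is a $(5,T)$-family.

**Theorem 4.** *For $1\le q\le T$, the minimax cost of scheduled teaching in this family is $\Omega(qT)$ and $O(qT\log^2T)$.*

Under most instructions, engagement is rare and brief. A scheduled quiz almost always misses it, whereas a stopping rule can catch it every time.

## 7 Conclusion

Unknown dynamics need not force a teacher to watch every step, provided the learner's state can trigger a quiz. When a quiz costs as much as a whole course, the price of unknown dynamics in fixed dimension $d\ge2$ is $\exp(\Theta(\sqrt{d\log T}))$. Both bounds come from one mechanism: each additional time scale multiplies the effective degree of the dynamics by a constant.

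## A Additional Discussions

**Limitations.** Theorem 3 does not identify the constant in the exponent. Algorithm 1 enumerates a net of parameters, and we make no claim of computational efficiency. Instructions have unit cost, and the upper bound requires that the learner can look up its own state in a plan.

**Future directions.** Natural next questions are the sharp exponent and the effect of giving the learner a small notebook that plans can read and write.

## B Proof of Lemma 1

For a matrix-valued function $A$, let $\|A\|_{\mathcal C}$ be the largest $\ell_1$ norm of a row of $A(\theta)$ over $\theta\in\mathcal C$. Define $\|A\|_{\Theta_0}$ likewise. Both are submultiplicative.

Fix $\hat\theta\in\mathcal C$. The disputed rows of $F_l$ are constant in $\theta$. For the other rows, $\|p-p'\|_1\le2\sqrt{2D}$ applies, so
$$\|F_l-F_l(\hat\theta)\|_{\mathcal C}\le B^{-2}/2. \tag{1}$$

Put $g_l=B^{3\cdot4^l-2}$. We claim that $F_l$ is a finite sum $\sum_{i\ge0}A_i$ of polynomial matrices, where $A_0$ is constant and stochastic, and
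$$\deg A_i\le4^li,\qquad\|A_i\|_{\mathcal C}\le B^{-2i},\qquad\|A_i\|_{\Theta_0}\le g_l^i. \tag{2}$$
For $l=0$, take $A_0=F_0(\hat\theta)$ and $A_1=F_0-A_0$, and use (1).

Assume (2) at level $l$. Expand $G_{l+1}=(\sum A_i)^B$, and let $E_i$ collect the products whose indices sum to $i$. There are at most $\binom{B+i-1}{i}\le B^i$ such products. Hence
$$\deg E_i\le4^li,\qquad\|E_i\|_{\mathcal C}\le B^{-i},\qquad\|E_i\|_{\Theta_0}\le(Bg_l)^i. \tag{3}$$
Replace each $(l+1)$-disputed row by its point mass in $E_0$ and by zero in the other $E_i$. The resulting matrices $E_i'$ still satisfy (3), and they sum to $F_{l+1}$. Regroup them as
$$A_0'=F_{l+1}(\hat\theta),\qquad A_1'=\sum_{r=0}^4E_r'-A_0',\qquad A_i'=\sum_{r=4i-3}^{4i}E_r'\quad(i\ge2).$$
Then $\deg A_i'\le4^{l+1}i$, and the norms satisfy:

- $\|A_i'\|_{\mathcal C}\le2B^{-(4i-3)}\le B^{-2i}$ for $i\ge2$;
- $\|A_1'\|_{\mathcal C}\le B^{-2}/2+2B^{-5}\le B^{-2}$, by (1) and $A_1'=F_{l+1}-F_{l+1}(\hat\theta)-\sum_{r\ge5}E_r'$;
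- $\|A_i'\|_{\Theta_0}\le3(Bg_l)^{4i}\le g_{l+1}^i$ for $i\ge1$, since $g_{l+1}=B^2(Bg_l)^4$.

This proves the claim.

The lemma is immediate for $G_0$. For $G_{l+1}$ with $l<J$, let $f$ be row $z$ of $E_0+\dots+E_{16}$. By (3), its degree is at most $16\cdot4^{J-1}=k$, and its error on $\mathcal C$ is at most $2B^{-17}$. Its norm on $\Theta_0$ is at most $2(Bg_{J-1})^{16}=2B^{3k-16}$. $\square$

## C Proof of Theorem 1

Since $4^{J+1}\le N\le B$ and $T\le B^J$, we have $\log(BT)\le\log^2B$. Given $c_0$, we choose $B_0$ so that $n\le B^4$. The implied constants below depend on neither $c_0$ nor $B_0$.

**Length of a lesson.** Every session advances time, because its starting position is undisputed at all lower levels. A session from a disputed position adds more than $B^{-4}/32$ to $b$, so a lesson has at most $B^4$ such sessions. Any other session has level $J$, and so ends the lesson or ends at a disputed position. A lesson therefore has at most $2B^4+1\le B^5$ sessions. A term has $K\le B^9$ sessions and at most $nT$ instructions.

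It suffices to show that each term succeeds with probability at least $1/2$. Replacing $\theta^\star$ by its nearest point in $\Theta_0$ changes the law of a term by at most $nT/(8B^4T)\le1/8$ in total variation. So assume $\theta^\star\in\Theta_0$. We show that the failure probability is at most $3/8$. For the analysis, the term continues formally after $h^\star$ is reached.

**Confidence sets.** For session $s$, let $p_s(\theta)$ be its outcome distribution, $\mathcal C_s$ its hypothesis set, and $\delta_s$ the amount it adds to $b$. Put $D_s(\theta)=D(p_s(\theta),p_s(\theta^\star))$. For each $\theta$, the processes
$$\frac{L(\theta)}{L(\theta^\star)}\qquad\text{and}\qquad\sqrt{\frac{L(\theta)}{L(\theta^\star)}}\,\exp\Big(\sum_{\text{past }r}D_r(\theta)\Big)$$
are supermartingales, the second because $(1-D)e^D\le1$. By Ville's inequality, all of them stay below $16|\Theta_0|$ on an event $\mathcal E$ of probability at least $7/8$.

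On $\mathcal E$, the parameter $\theta^\star$ is never removed. Every surviving $\theta$ then has $\sum D_r(\theta)\le\frac32\log(16|\Theta_0|)$ over completed lessons. Earlier sessions of the current lesson add at most $1/32$. Thus
$$\sum_{r<s}D_r(\theta)\le\beta:=2\log(16|\Theta_0|)\qquad\text{for all }\theta\in\mathcal C_s. \tag{4}$$

**Counting lessons.** Call a lesson *cut* if it ends with $b>1/32$. By Lemma 3 below, we can choose $c_0$ so that on $\mathcal E$ fewer than $\lfloor n/16\rfloor$ lessons are cut.

Call a lesson *productive* if it is cut, ends at $h^\star$, or begins with $\theta^\star\notin\mathcal C$. By Lemma 2, each lesson is productive with conditional probability at least $1/4$. The wait for $\lfloor n/16\rfloor$ productive lessons is thus dominated by a sum of geometric variables of total mean at most $n/4$. It exceeds $n$ with probability at most $1/4$.

If the term fails and $\mathcal E$ holds, every productive lesson is cut, so this wait exceeds $n$. The failure probability is therefore at most $1/8+1/4$. $\square$

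**Lemma 2.** *If $\theta^\star\in\mathcal C$, a lesson is cut or ends at $h^\star$ with probability at least $1/4$.*

*Proof.* Truncate the lesson just before any session that would take $b$ above $1/32$. This is decided before that session runs. Under $\hat\theta$ the sessions follow $\pi$, so the lesson is truncated or ends at $h^\star$ with probability at least $1/2$.

Compare the truncated transcripts under $\hat\theta$ and $\theta^\star$. When the unused allowance is $a=1/32-b$, the affinity $1-D$ of their continuations is at least $1-a$. This follows by backward induction from $(1-\delta_s)(1-a+\delta_s)\ge1-a$, valid for $\delta_s\le a$. The transcripts therefore have $D\le1/32$, and so $\mathrm{TV}\le1/4$. $\square$

**Lemma 3.** *On $\mathcal E$, $\sum_s\delta_s=O(N^3\log^2(BT))$.*

*Proof.* Let $\theta_s$ maximize $D_s$ over $\mathcal C_s$. The triangle inequality gives $\delta_s\le4D_s(\theta_s)$.

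Consider the restrictions to $\Theta_0$ of polynomials of degree at most $k$. They form a subspace of $\ell_2(\Theta_0)$ of dimension at most $N$. Let $v_s$ be the element representing evaluation at $\theta_s$, so $\|v_s\|_2\le1$. Put $\tau=|\Theta_0|^{-1/2}B^{-3k-16}$.

Start with $S=\emptyset$ and scan the sessions from last to first. Add $s$ to $S$ when $v_s^\top\Sigma^{-1}v_s>1$, where $\Sigma=\tau^2\mathrm{Id}+\sum_{r\in S,\,r>s}v_rv_r^\top$. Each addition at least doubles the determinant, so
$$|S|\le N\log_2(1+K/\tau^2)=O\big(N(d+k)\log(BT)\big).$$

Fix $s\notin S$. The sums below run over $r\in S$ with $r>s$. Setting $w_r=v_r^\top\Sigma^{-1}v_s$ and $e=\tau\Sigma^{-1}v_s$ gives
$$v_s=\sum_rw_rv_r+\tau e,\qquad\|w\|_2^2+\|e\|_2^2=v_s^\top\Sigma^{-1}v_s\le1.$$
Take $f$ from Lemma 1 for session $s$, and let $\bar f=f-p_s(\theta^\star)$. Pairing the last identity with $\langle\sigma,\bar f\rangle$, for each sign vector $\sigma$, yields
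$$\Big\|\bar f(\theta_s)-\sum_rw_r\bar f(\theta_r)\Big\|_1\le\tau|\Theta_0|^{1/2}B^{3k}=B^{-16}.$$
All the points involved lie in $\mathcal C_s$, because the hypothesis sets are nested. Lemma 1 therefore gives
$$p_s(\theta_s)-p_s(\theta^\star)=\sum_rw_r\big(p_s(\theta_r)-p_s(\theta^\star)\big)+\xi,\qquad\|\xi\|_1\le(2+\sqrt K)B^{-16}\le1/K .$$
By Lemma 4, $D_s(\theta_s)\le16\sum_rD_s(\theta_r)+1/K$. Sum over $s\notin S$, exchange the two sums, and apply (4) to each $\theta_r$. Since each $s\in S$ contributes at most $1$,
$$\sum_sD_s(\theta_s)\le|S|+16|S|\beta+1.$$
Finally, $\beta=O(d\log(BT))$ and $d+k\le N$. $\square$

**Lemma 4.** *If probability vectors satisfy $p-p^\star=\sum_rw_r(p_r-p^\star)+\xi$ with $\|w\|_2\le1$, then $D(p,p^\star)\le16\sum_rD(p_r,p^\star)+\|\xi\|_1$.*

*Proof.* Work in one coordinate. Put $a=|\sqrt p-\sqrt{p^\star}|$, $a_r=|\sqrt{p_r}-\sqrt{p^\star}|$ and $A^2=\sum a_r^2$. Since $|p_r-p^\star|\le2\sqrt{p^\star}a_r+a_r^2$, Cauchy–Schwarz gives
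$$\max\{a\sqrt{p^\star},a^2\}\le|p-p^\star|\le2\sqrt{p^\star}A+A^2+|\xi| .$$
If $a>4A$, the first term on the right is at most $|p-p^\star|/2$, so $a^2\le2A^2+2|\xi|$. In either case $a^2\le16A^2+2|\xi|$. Sum over coordinates and divide by two. $\square$

## D Proof of Theorem 2

Put $\kappa=2^j$, $m=\lfloor(\log T)/(4j)\rfloor$ and $\epsilon=(2/3)^m$. Then $m\ge2j$, and $m\to\infty$ with $T$, uniformly in $j$. The *bias* of a $\pm1$-valued variable is its mean.

**The hypotheses.** Let $\nu=\max\{1,d-2\}$. We first check that
$$1-M^{-2/\nu}\le M^{-4/\kappa}. \tag{5}$$
Otherwise equality holds for some real $M'\in(1,M)$. Applying $\binom{\nu+\kappa}{\nu}p^\nu(1-p)^\kappa\le1$ with $p=(M')^{-2/\nu}$ gives $\binom{\nu+\kappa}{\nu}<M^6$. This is a contradiction, because $\nu\ge d/3$ and so
$$\binom{\nu+\kappa}{\nu}=\prod_{i\le\nu}(1+\kappa/i)\ge\binom{d+\kappa}{d}^{\nu/d}\ge M^6.$$

We now choose a set $U\subset\mathbb R^{d-1}$ of size $M$ and affine functions $a_x,b_x$ for $x\in U$.

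- For $d=2$, take $U=\{1/M,2/M,\dots,1\}$, $a_x(u)=1+u-x$ and $b_x(u)=1-u+x$.
- For $d\ge3$, take $a_x(u)=b_x(u)=\langle x,u\rangle$, and choose unit vectors with pairwise $1-\langle x,u\rangle^2\ge M^{-2/\nu}$. For a uniform unit vector $u$, the variable $1-\langle x,u\rangle^2$ is $\mathrm{Beta}(\nu/2,1/2)$, whose distribution function at $s$ is at most $s^{\nu/2}$. Each chosen vector thus excludes measure at most $1/M$, so greedy selection finds $M$ vectors.

In both cases $|a_x|,|b_x|\le2$ on $U$ and $a_u(u)b_u(u)=1$. By (5), $0\le a_x(u)b_x(u)\le M^{-4/\kappa}$ for $x\ne u$.

**The formula.** Given a guess $x$, we build a tree with independent $\pm1$ leaves in $j$ stages. Each stage multiplies two variables, and then $m$ times replaces the result by the majority of three independent copies. Stage 1 multiplies two leaves of biases $\epsilon a_x(u)$ and $\epsilon b_x(u)$. Each later stage multiplies two independent copies of the previous stage. The tree has $(2\cdot3^m)^j$ leaves and height $\ell=j(m+1)\le m^2$.

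Majority maps a bias $y$ to $\frac32y(1-y^2/3)$. Start from bias $\epsilon^2s$ with $s\in[0,1]$. After $i$ rounds the bias is at most $(2/3)^{m-i}\epsilon$, so after $m$ rounds it lies in $[(1-\epsilon^2)\epsilon s,\epsilon s]$. It follows that every node has bias at most $2\epsilon$ in absolute value. The bias of the root is

- at least $(1-\epsilon^2)^\kappa\epsilon\ge\epsilon/2$ if $x=u$;
- between $0$ and $\epsilon(a_x(u)b_x(u))^{\kappa/2}\le\epsilon M^{-2}$ if $x\ne u$.

**The learner.** Let $\mathcal X=U$ and $R=\lceil32\epsilon^{-2}\log(2M)\rceil$. At $h_0$, instruction $x$ starts an *attempt* of exactly $\lfloor T/2\rfloor$ steps, during which further instructions are ignored. The learner evaluates $R$ copies of the tree depth first, sampling one leaf per step. Its state holds $x$, a clock, the completed root outputs, and the outputs of the completed children of unfinished nodes. A node's inputs are erased as soon as it is evaluated.

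The learner idles for the remaining steps. It then moves to $h^\star$ if the root outputs sum to at least $R\epsilon/4$, and to $h_0$ otherwise. There is enough time, since $\epsilon^{-2}(2\cdot3^m)^j\le e^{2.61mj}\le T^{2/3}$ and $M\le T$.

Each transition depends on at most one leaf, so the dynamics are linear in $\theta=(1,\epsilon u)$. By Hoeffding's inequality, an attempt with $x=u$ fails with probability at most $e^{-R\epsilon^2/32}\le1/(2M)$. Finishing the current attempt and then guessing $u$ takes at most $T$ steps, so Assumption 1 holds.

Let $\mathbb P_0$ denote the *null* learner, whose leaves are fair. All its nodes are fair, and each of its attempts succeeds with probability at most $1/(2M)$.

**Stopping rules reveal little.** The *local state* of a node under evaluation consists of the next leaf and the outputs stored within its subtree. Given everything outside the subtree, a plan acts on this evaluation as a set of local states at which to stop. Let $Z$ be the first such state visited, or $\bot$ if there is none. Let $Y$ be the node's output when the evaluation is completed. Put $\rho=\big(\frac{1+2\epsilon}{1-2\epsilon}\big)^3$.

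**Lemma 5.** *For every node of height $i$ and every stopping set,*
$$\frac12\sum_{y=\pm1}\mathrm{TV}\big(\mathbb P_u(Z|Y=y),\mathbb P_0(Z|Y=y)\big)\le(\rho^i-1)\,\mathbb P_0(Z\ne\bot).$$

*Proof.* For a leaf, $Z$ is deterministic.

Next consider any sequence of fresh evaluations, each satisfying the bound with coefficient $r$. Let $\mathbf y$ be their outputs, and let the stopping set of each depend on the earlier outputs. Given $\mathbf y$, the evaluations are independent. Couple their stopping states optimally under $\mathbb P_u$ and $\mathbb P_0$, one evaluation at a time.

A disagreement in evaluation $e$ matters only if the null copy has not stopped earlier. The probability of that event depends only on $y_1,\dots,y_{e-1}$. Averaging first over $y_e$ and then over the earlier outputs gives
$$\mathbb E_0\,\mathrm{TV}\big(\mathbb P_u(Z|\mathbf y),\mathbb P_0(Z|\mathbf y)\big)\le r\sum_e\mathbb P_0(\text{first stop is in evaluation }e)=r\,\mathbb P_0(Z\ne\bot). \tag{6}$$

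Apply this to the children of a node. There are at most three, each of bias at most $2\epsilon$ in absolute value, so $\mathbb P_u(\mathbf y|Y)/\mathbb P_0(\mathbf y|Y)\in[1/\rho,\rho]$. Consider the intermediate law $\sum_{\mathbf y}\mathbb P_u(\mathbf y|Y)\mathbb P_0(Z|\mathbf y)$.

By (6), its distance from $\mathbb P_u(Z|Y)$, averaged over fair $Y$, is at most $\rho r\,\mathbb P_0(Z\ne\bot)$. At each $z\ne\bot$ it differs from $\mathbb P_0(z|Y)$ by at most $(\rho-1)\mathbb P_0(z|Y)$. Its average distance from $\mathbb P_0(Z|Y)$ is therefore at most $(\rho-1)\mathbb P_0(Z\ne\bot)$. The new coefficient is $\rho(1+r)-1$, as required. $\square$

For large $T$ we have $r:=\rho^\ell-1\le14\ell\epsilon$. Put $\eta=28\ell\epsilon$.

**Comparison with the null learner.** If $M<8$, the theorem holds because teaching requires a full attempt. So assume $M\ge8$. Halt the interaction after $\lfloor M/8\rfloor$ attempts or $Q_0=\lfloor1/(16\eta)\rfloor$ quizzes, whichever comes first. Add all guesses and root outputs to the transcript.

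Let $E_u$ be the event that $u$ is guessed or $h^\star$ is reached by the halt. Modify learner $u$ to behave like the null learner during attempts with guess $u$. This does not change the probability of $E_u$.

Split each tree evaluation with $x\ne u$ into *segments* at the quizzes. A segment reports $Z$ if it stops, and the root output otherwise. Define a hybrid process by changing the law of each segment as follows.

- *The first segment of a tree.* Draw $Y$ from $\mathbb P_u$ and then $Z$ from $\mathbb P_0(Z|Y)$. By Lemma 5, the change in total variation is at most $(1+\epsilon)r\,\mathbb P_0(Z\ne\bot)$. This is at most $\eta$ times the hybrid's stopping probability. The KL divergence of the new law from the null law is at most the squared root bias, and hence at most $\epsilon^2M^{-4}$.
- *A segment following a quiz.* Use the null law. What remains of the tree is a sequence of at most $2\ell+1$ fresh evaluations. The law of their outputs is within $(2\ell+1)\epsilon$ of uniform. By (6), the change is at most $(2\ell+1)\epsilon+r\le\eta$.

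There are at most $Q_0$ stops and at most $Q_0$ segments of the second kind. Coupling segment by segment shows that the modified learner and the hybrid differ by at most $2\eta Q_0\le1/8$ in total variation.

By the chain rule, the KL divergence of the hybrid from the null is at most
$$\frac M8R\epsilon^2M^{-4}\le\frac{33\log(2M)}{8M^3}\le\frac1{32}.$$
Pinsker's inequality now gives $\mathbb P_u(E_u)\le\mathbb P_0(E_u)+1/4$. The null transcript contains at most $M/8$ guesses, so the average of $\mathbb P_0(E_u)$ over $u\in U$ is at most $1/8+1/16$.

Hence some learner is still untaught at the halt with probability at least $1/2$. For that learner,
$$\mathbb E[I]\ge\tfrac14\lfloor M/8\rfloor\lfloor T/2\rfloor\ge MT/200\qquad\text{or}\qquad\mathbb E[Q]\ge Q_0/4 .$$
Finally, $Q_0=\Omega((3/2)^m/m^2)$ and $\log(3/2)>1/3$. So for large $T$, $Q_0/4\ge e^{(m+1)/3}\ge T^{1/(12j)}$. $\square$

## E Proof of Theorem 3

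Put $t=\log T/\log d\ge1$. Note that $\Omega(\sqrt{\log T})\le\Lambda\le\log T$.

**Upper bound.** Theorem 1 and $n\le B^4$ give $\Pi\le4B^9$. So for every $J$,
$$\log\Pi=O\big(1+(\log T)/J+\log N\big).$$
First take $J=\lceil\frac14\log_2(2+t)\rceil$. Then $k\le16\sqrt{2+t}$ and $\log N\le k\log(d+1)=O((\log T)/\sqrt t)$. Hence $\log\Pi=O(\log T/\log(2+t))$.

If the other term in $\Lambda$ is smaller, then $d\le\log T$. Take $J=\lceil\sqrt{(\log T)/d}\,\rceil$. Then $\log N\le d\log(k+1)=O(dJ)$, so $\log\Pi=O(\sqrt{d\log T})$.

**Lower bound.** Take $j=\lceil\max\{\frac14\sqrt{(\log T)/d},\,4\log(2+t)\}\rceil$. For large $T$ this is admissible in Theorem 2, which gives $\Pi\ge\min\{M/200,T^{1/(12j)}\}$. We have $(\log T)/j\ge\Lambda/5$ and $\kappa=2^j\ge t^2$. It remains to show that $\log\binom{d+\kappa}{d}=\Omega(\Lambda)$.

- If $t\le\sqrt d$, then $\binom{d+\kappa}{d}\ge(1+d/\kappa)^\kappa\ge(1+d/t)^t\ge d^{t/2}=\sqrt T$.
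- If $\sqrt d<t\le d$, then $\kappa\ge d$, so $\binom{d+\kappa}{d}\ge2^d$. Also $\Lambda\le t\log d/\log(2+t)\le2d$.
- If $t>d$, then $\kappa\ge d^2$, so $\binom{d+\kappa}{d}\ge(\kappa/d)^d\ge2^{jd/2}$. Also $jd\ge\Lambda/4$. $\square$

## F Proof of Theorem 4

For the upper bound, quiz after every instruction and simulate Algorithm 1 with $J=1$. Theorem 1 gives cost $O((1+q)T\log^2T)$.

For the lower bound, draw $u$ uniformly and fix the teacher's random choices. Consider the plans the teacher would issue if every quiz showed $h_0$. They fix the quiz times, and the instruction $x_t$ given to an engaged learner at each time $t$, independently of $u$. Run the learner on this schedule. The run agrees with the real interaction until a quiz shows another state.

Engagement survives $s\ge1$ instructions with average $\bar x$ with probability at most $(1-4/T)^s\exp(-s\|u-\bar x\|_2^2/3)$, by convexity. Comparing the sum over each coordinate of $u$ with an integral gives
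$$\mathbb E_u\exp(-s\|u-\bar x\|_2^2/3)\le\big(1/g+\sqrt{3\pi/s}\big)^3\le4/T+4(3\pi/s)^{3/2}.$$
Summing over the time at which the current engagement began, for every $t$,
$$\mathbb P(\text{engaged at time }t)\le\frac4T\Big(2+4(3\pi)^{3/2}\sum_{s\ge1}s^{-3/2}\Big)\le\frac{1220}T .$$

So the probability that one of the first $T/5000$ quizzes finds the learner engaged is at most $1/4$. Each step reaches $h^\star$ with probability at most $4880/T^2$, so the probability of reaching it within $T^2/20000$ steps is also at most $1/4$. If neither event occurs, then $Q>T/5000$ or $I>T^2/20000$. Since $q\le T$, the expected cost is at least $qT/40000$. $\square$
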